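# Stochastic Shortest-Path Problems with Partial Information Can Be Solved in Space Polylogarithmic in the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Stochastic Shortest-Path (SSP) problems whose state is hidden. Their horizon $H$ can be doubly exponential in the number $n$ of states, and the tables that dynamic programming keeps in belief space grow as a power of $H$. We prove a sensitivity bound for optimal plans that is polylogarithmic in $H$, with no assumption on sensors or mixing. It implies that, at constant accuracy, $\mathrm{poly}(n)\log\log H$ bits per observation suffice. It also gives an algorithm that finds a $(1+\varepsilon)$-optimal policy in space $(\ell/\varepsilon)^{\mathrm{poly}(n)}$, where $\ell$ is the input length. This is polynomial space for fixed $n$ and exponential space in general. The previous general bound was doubly exponential time.

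## 1. Introduction

An SSP problem asks for a policy that reaches a goal at minimum expected cost. Bonet (n.d.) bounded the speed of convergence of Value Iteration and the length of the trials of Real-Time Dynamic Programming (RTDP) on such problems. His bounds are sums over a finite state space. He left for future work the problems with partial information, which are SSPs over the continuum of beliefs.

The usual remedy is to keep a finite table of beliefs (Lovejoy, 1991; Bonet & Geffner, 2009). The known guarantees add up the error made at each step, so they need a table whose size is a power of the horizon. Chatterjee, Chmelík, Gupta, and Kanodia (2016) showed that the horizon can be doubly exponential, and gave an approximation algorithm that takes doubly exponential time. Small finite-state controllers do not avoid the difficulty, because a very weak sensor can only be exploited with very many memory states (Hellman & Cover, 1970).

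We show that the working memory can be made exponentially smaller on every instance. The reason is a sensitivity theorem. Suppose that at one step of an optimal plan the agent does something else that is within its power and that at most doubles each transition probability. Then the losses, *summed over all steps*, are polylogarithmic in the horizon. It follows that two steps can be merged into one, and the merged observation compressed, with almost no loss. Logarithmically many such doublings cover the whole horizon.

Section 2 fixes the model. Section 3 proves the sensitivity theorem (Theorem 4). Section 4 derives the compression of observations (Theorem 11), the planning algorithm (Theorem 13), and a consequence for space-bounded interactive proofs. Section 5 discusses related work and what remains open.

## 2. Preliminaries

Beliefs are row vectors, values are column vectors, and $|x|$ is the $\ell_1$ norm. We assume $n\ge2$.

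### 2.1 SSPs with Partial Information

An instance consists of

- (M1) states $1,\dots,n$, an absorbing cost-free goal, and an initial distribution $b_0$ on $\{1,\dots,n\}$;
- (M2) finite sets of controls and observations;
- (M3) rational probabilities $p(i,u,j,z)$ of moving to $j$ and observing $z$ when $u$ is applied in $i$;
- (M4) integer costs $1\le g(i,u)\le\bar g$.

Its length in bits is $\ell$. Policies see only observations, and $J^*(b)$ is the optimal expected cost from belief $b$. The support of a belief is its set of possible non-goal states.

**Theorem 1 (Chatterjee et al., 2016)** *Finiteness of $J^*(b)$ depends only on the support of $b$. The family $Y$ of supports with finite cost is computable in time $2^{O(n)}\mathrm{poly}(\ell)$. Call a control allowed at $y\in Y$ if all supports that can follow it are in $Y$. Policies of finite cost use only allowed controls, and choosing allowed controls uniformly at random reaches the goal with probability 1.*

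This random policy induces a Markov chain on at most $n2^n$ pairs $(i,y)$. Its cost is therefore at most a computable $\bar J$ with $\log\bar J\le 2^{O(n)}\mathrm{poly}(\ell)$.

### 2.2 Terminating Problems

We work mostly with winning probabilities. A *terminating problem* has $n$ hidden states, a finite set $Y$ of visible states, and finitely many controls for each visible state. A *control* consists of nonnegative $n\times n$ matrices $M_z$, one per *outcome* $z$, and a vector $r$ with
$$0\le r\le e:=\mathbf 1-\sum_zM_z\mathbf 1 .$$
From hidden state $i$, the agent sees $z$ and moves to $j$ with probability $M_z(i,j)$. The process terminates with probability $e(i)$, and terminates in a win with probability $r(i)$. The outcome determines the next visible state. Outcomes with $M_z=0$ are dropped.

A *plan* chooses controls from past outcomes, possibly at random. Its *value vector* $a\in[0,1]^n$ lists its winning probabilities. The value of the problem is the maximum of $b_0a$. For $H\ge4$, the problem is *$H$-regular* if

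- (R1) $e\ge\mathbf 1/H$ for every control;
- (R2) two entries of $b_0$, or of one row or one column of a matrix $M_z$, have ratio at most $H$.

Both conditions survive composing controls and merging outcomes. Neither is restrictive, since Section 4 enforces them by a tiny perturbation.

By (R1) there is a deterministic optimal plan, which we view as a tree. Write $M_w$ for the matrix on the edge into $w$, and $M_{vw}$ for the product along the path from $v$ to $w$. Node $v$ has an unnormalized belief $\beta_v$ and a value vector $\alpha_v$. For the children $w$ of $v$,
$$\beta_w=\beta_vM_w,\qquad \alpha_v=r_v+\sum_wM_w\alpha_w .$$
Put $b_v=\beta_v/|\beta_v|$ and $p_{vw}=|\beta_w|/|\beta_v|$. We have $\sum_v|\beta_v|\le H$. Any plan with value vector $a$ that starts at $v$ has nonnegative *regret* $\beta_v(\alpha_v-a)$.

A control, possibly with countably many outcomes, is *feasible* if the agent can carry it out. That is, the agent applies one or more of the given controls, and if it stops before termination it reports a randomized function of what it saw. The report must determine the visible state. A plan built from feasible controls is again a plan.

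### 2.3 Two Facts from Linear Algebra

By Auerbach's lemma, a real seminormed space of dimension $d$ has linear functionals $\varphi_1,\dots,\varphi_d$ with $|\varphi_i(x)|\le\|x\|\le\sum_j|\varphi_j(x)|$.

**Lemma 2** *In such a space:*

*(a) Let $\xi$ be a random vector on a space of total probability at most 1. If $\|E[h\xi]\|\le s/m$ whenever $0\le h\le1$ and $Eh\le1/m$, then $P(\|\xi\|>ds)\le2d/m$.*

*(b) $\sum_w\|z_w\|\le2d\,\sup_S\|\sum_{w\in S}z_w\|$.*

*Proof:* If $\pm\varphi_i(\xi)>s$ with probability at least $1/m$, an $h$ of mean $1/m$ supported on this event contradicts the hypothesis. This gives (a). For (b), split each sum $\sum_w|\varphi_i(z_w)|$ by sign. □

**Lemma 3** *If all eigenvalues of a $d\times d$ matrix $X$ are within $1/m$ of 1, where $m\ge1$, then*
$$X-I=\frac1m\sum_{1\le j\le m}c_j(X^j-I)\quad\text{with}\quad\sum_j|c_j|\le2^{O(d)}.$$

*Proof:* This is trivial if $m<8d$. Otherwise let $m'=\lfloor m/(8d)\rfloor$ and $Z=X^{m'}-I$. The eigenvalues of $Z$ have modulus at most $1/(4d)$. The binomial series for $X=(I+Z)^{1/m'}$ gives $m'(X-I)=\sum_{i\ge1}a_iZ^i$ with $|a_i|\le1$.

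The non-leading coefficients of the characteristic polynomial of $Z$ have absolute sum at most $1/2$. By Cayley–Hamilton, $Z^i$ is a combination of $Z,\dots,Z^d$ with absolute coefficient sum at most $2^{-\lfloor(i-1)/d\rfloor}$. Expand these $d$ powers in terms of $X^{m'j}-I$, $j\le d$. □

## 3. Sensitivity Results

Fix an optimal plan of an $H$-regular problem. At each node $v$, fix an *alternative*: a feasible control $(M'_w,r'_v)$ with the same outcomes and with
$$M'_w\le2M_w,\qquad e'_v\le2e_v$$
entrywise. Using it once at $v$ has regret $\gamma_v=\beta_v(\alpha_v-r'_v-\sum_wM'_w\alpha_w)$.

**Theorem 4** $\ \sum_v\gamma_v\le|Y|\,(\log H)^{\mathrm{poly}(n)}$.

For comparison, a plan that acts on the majority of $H$ coin tosses has total sensitivity of order $\sqrt H$ to their bias. The theorem rules this out when the plan is optimal and the change is feasible.

The proof descends through at most $n$ time scales. At each scale, $k$ directions of the belief persist and the others are forgotten. A harmful fragment of the plan can be repeated many times without disturbing the persistent directions. We use this to show that one application does little harm.

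**Conventions.** The letter $C$ denotes constants that depend only on $n$ and are at most $2^{\mathrm{poly}(n)}$. Put $\delta=1/(C_0\log H)$, where $C_0$ is such a constant, chosen last. Let $L=\mathrm{poly}(n)\log H$ be a large integer. The letter $A$ denotes quantities bounded by $(\log H)^{\mathrm{poly}(n)}$, which may depend on $\delta$ and $L$. A term is *negligible* if it is at most $(AH)^{O(1)}2^{-L/n}$. We take $L$ large enough that all such terms are below $\delta H^{-3}$.

### 3.1 Runs and Replays

To *restrict* the tree to a set $X$ of nodes, give each $v\in X$ the control "follow the plan until the next node of $X$". Its alternative is the same, except that it uses the old alternative in the first step. This preserves $\beta_v$, $\alpha_v$, $\gamma_v$ and the two domination inequalities. The result is a family of trees with incomparable roots. A *run* is such a tree whose nodes share one visible state. Its *mass* is $\mathrm{mass}(R)=\sum_{v\in R}|\beta_v|$.

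A *replay* of $R$ is a plan that starts at the root and uses the controls and alternatives of nodes of $R$ in any order. Its *load* on $v$ is the sum of the unnormalized beliefs at which it uses the control or the alternative of $v$. The *price* $\lambda(R)$ is the supremum of the regret over replays whose load on each $v$ is at most $2\beta_v$ entrywise. It has two properties.

- (P1) A replay with loads at most $c\beta_v$, where $c\ge1$, has regret at most $c\lambda(R)$. To see this, use it with probability $1/c$ and otherwise follow $R$.
- (P2) Restrictions $R_i$ of $R$ with incomparable roots satisfy $\sum_i\lambda(R_i)\le4\lambda(R)$. To see this, follow $R$ to the root of some $R_i$ and then use a replay of $R_i$. The loads in $R$ are at most $4\beta_v$.

Let $\sigma=2^{-n-1}$. A run has *level* $k\le n$ if it satisfies two conditions.

- (L1) For some distribution $\bar b$, all nodes have $|b_v(i)/\bar b(i)-1|\le\delta$.
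- (L2) There are $k\times n$ matrices $F_v$ with $F_w=F_vM_{vw}$, and a matrix $\Phi\in[0,1]^{k\times n}$ with a $k$-minor of modulus at least $\sigma$, such that $|F_v(j,i)/\beta_v(i)-\Phi(j,i)|\le\delta$.

A run has level $n+1$ if it is a single node.

**Proposition 5** *Let $R$ have level $k\le n$ and $\lambda(R)\le\rho\,\mathrm{mass}(R)$, where $\rho\ge1/H$. Then some restriction $R'$ has level $k+1$ and $\lambda(R')\le A\rho\,\mathrm{mass}(R')$.*

*Proof of Theorem 4:* Nodes with $\gamma_v\le|\beta_v|/H$ contribute at most 1. Classify the others by their visible state, by the entries of $b_v$ up to a factor $1+\delta$, and by $\gamma_v/|\beta_v|$ up to a factor 2. By (R2) there are at most $|Y|A$ classes.

Take a class of mass $m\le H$. It splits into runs of level 1, with $F_v=\beta_v$. Their prices sum to at most 1, so one of them has $\lambda(R)\le\mathrm{mass}(R)/m$. Applying Proposition 5 $n$ times gives a node with $\gamma_v\le\lambda(\{v\})\le A|\beta_v|/m$. The class therefore contributes at most $2A$. □

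The rest of this section proves Proposition 5. All nodes below are nodes of $R$.

### 3.2 Phases

For $v$ below $s$, let
$$\Theta_{sv}=\mathrm{diag}(\beta_s)\,M_{sv}\,\mathrm{diag}(\beta_v)^{-1}.$$
These matrices are column-stochastic and multiply along paths.

Call the root a *head*. The *phase* $R_s$ of a head $s$ extends down each path as long as $\Theta_{sv}$ has a $(k+1)$-minor of modulus at least $\sigma$. The first nodes where this fails are new heads. If $k=n$, every phase is a single node.

Since $1\le\mathrm{mass}(R_s)/|\beta_s|\le H$, there is a $t$ such that the phases with this ratio in $[t,2t)$ carry a fraction $\Omega(1/\log H)$ of the mass. *Mark* their heads. Generation $j\ge1$ consists of the marked heads with $j-1$ marked proper ancestors. Its mass $q_j$ satisfies $q_{j+1}\le(1-1/H)q_j$.

Choose $D$ to maximize $Dq_D$, and put $q=q_D$. Then
$$D\le H^2,\qquad q\le q_j\le2q\ \ (D/2\le j\le D),\qquad qD\le\sum_jq_j\le O(\log H)\,qD .$$
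Set $\mu=\rho\,\mathrm{mass}(R)/(qD)$. Thus $1/H\le\mu\le A\rho t$ and $\lambda(R)\le\mu qD$.

**Lemma 6** *Some marked head $v$ has $\lambda(R_v)\le A\mu|\beta_v|$.*

This lemma implies Proposition 5. It gives $\lambda(R_v)\le A\rho\,\mathrm{mass}(R_v)$, which suffices if $k=n$. If $k<n$, classify the nodes $w$ of $R_v$ by the entries of $\Theta_{vw}$ up to $\delta$. One class has a fraction $1/A$ of the mass, and by (P2) one of its runs satisfies the required inequality. That run has level $k+1$, with $F_w$ made of suitable rows of $\mathrm{diag}(\beta_v)M_{vw}$.

We now prove Lemma 6. Applying (P2) to generation $D$ gives a head with $\lambda(R_v)\le4D\mu|\beta_v|$. So we may assume that $D$ exceeds any prescribed quantity of type $A$.

### 3.3 Persistent Directions

Use the norm $\|x\|=\max_i|x_i|/\bar b(i)$ on row vectors, and the induced norms on matrices. By (L1), $\|M_{vw}\|\le2p_{vw}$.

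A step *crosses* a set $S$ of hidden states if it changes the indicator of $S$. The indicator is 0 after termination.

**Lemma 7** *There are sets $S_1,\dots,S_k$ and a $k\times n$ matrix $\Psi$ with the following properties. Let $\Lambda$ have columns $\mathbf 1_{S_j}/\bar b(S_j)$, and let*
$$\kappa_v(i)=\sum_jP(\text{the control of $v$ crosses $S_j$ from $i$})/\bar b(S_j).$$
*Then $\Psi\Lambda=I$, $\|\Psi\|\le C$, and $\|\Psi M_{vw}/p_{vw}-\Psi\|\le C\delta$. Moreover $\sum_v\beta_v\kappa_v\le Cq$, the sum being over all nodes at or below generation $\lceil D/2\rceil$.*

*Proof:* Let $\Psi_0=\Phi\,\mathrm{diag}(\bar b)$. Column $j$ of $\Psi_0\Lambda$ is an average of the columns $\Phi_i$ with $i\in S_j$. We choose the sets in order. Take a unit row vector $\zeta$ orthogonal to the earlier columns of $\Psi_0\Lambda$. By (L2), after a change of sign, $\max_i\zeta\Phi_i\ge1/C$. Pick a threshold $\theta\ge1/C$ below this maximum and at distance at least $1/C$ from every $\zeta\Phi_i$. Let $S_j=\{i:\zeta\Phi_i>\theta\}$.

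Then $|\det\Psi_0\Lambda|\ge1/C$. Put $\Psi=(\Psi_0\Lambda)^{-1}\Psi_0$. The estimate for $\Psi M_{vw}$ follows from $\|F_v/|\beta_v|-\Psi_0\|\le C\delta$.

Fix $S=S_j$ and let $d_v=\zeta F_v-\theta\beta_v$. This vector is positive on $S$ and negative elsewhere, with $\beta_v(i)/C\le|d_v(i)|\le C\beta_v(i)$. Summing over the children $w$ of $v$,
$$d_v\mathbf 1_S-\sum_wd_w\mathbf 1_S=\sum_i|d_v(i)|\,P(\text{the control of $v$ crosses $S$ from $i$}).$$
The left sides telescope to at most $Cq\,\bar b(S)$. □

An alternative crosses $S_j$ at most twice as often as its control. Consider a fragment of a replay whose outcome matrices sum to $P$. If it has loads $x_v$ when started from $\bar b$, then
$$\|P\Lambda-\Lambda\|\le2\sum_vx_v\kappa_v.\tag{1}$$

Between consecutive heads, the $(k+1)$-st compound of $\Theta$ has absolute column sums at most $1/2$. So if $v$ and $w$ are at least $L-1$ generations apart, $M_{vw}/p_{vw}$ is negligibly close to a matrix of rank at most $k$. This gives a forgetting property.

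- (F) Suppose such a matrix maps $k$ vectors of norm at most $C$ to within $C\delta$ of the rows of $\Psi$. Then the image of any vector of norm at most $C$ is, up to a negligible error, a combination of those $k$ images with coefficients at most $C$.

### 3.4 Repeating Fragments of the Plan

For a marked head $v$, let $U_v$ be the control "follow $R$ for $L$ generations". Fix a replay of $R_v$ with loads at most $2\beta$ and regret at least $\lambda(R_v)/2$. Let $\tilde U_v$ be the following control. With probability $1-\delta$ it is $U_v$. With probability $\delta$ it uses this replay, and after leaving the phase it follows $R$ to the same generation as $U_v$.

The loads of the replay in $R$ are at most $4\beta$. Hence the matrices of $\tilde U_v$ satisfy $\|\tilde M_{vw}-M_{vw}\|\le C\delta p_{vw}$. **It suffices to find $v$ such that $\tilde U_v$, followed by $R$, has regret at most $A\mu$ from $b_v$.**

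**Pairs.** A *pair* $(s,v)$ consists of a marked head $s$ of generation in $[D/2,D-L]$ and an outcome $v$ of $U_s$. Its weight is $|\beta_v|$. The total weight of the pairs, and that of their heads $s$, are both $\Theta(qD)$. "Most pairs" means all but $1/100$ of the weight. We impose fewer than ten conditions that hold for most pairs, discarding the exceptions each time.

The *window* of a marked head consists of the nodes met from it before $2L$ generations have passed. A node lies in at most $2L$ windows. Let $c=CL/D$. By Lemma 7, for most pairs the sum of $\beta_x\kappa_x$ is at most $c|\beta_s|$ over the window of $s$, and at most $c|\beta_v|$ over the window of $v$.

**Blocks.** The *basic blocks* of a pair are:

1. $U_s$;
2. $U_s$ and then $U_{v'}$, where $v'$ is the outcome of $U_s$;
3. $U_s$ and then $\tilde U_{v'}$;
4. $U_v$.

We also allow blocks that perform the second half of 2 or 3 only with some probability $h(v')$. An outcome $\omega$ has a matrix $M_\omega$ and a nominal probability $p_\omega$. The latter is the probability that $R$ leads from the first node of the block to the last, times the factor $h$ or $1-h$ if there is one.

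By Lemma 7, (F) and (1), the sum $P=\sum_\omega M_\omega$ of any block satisfies
$$\|P-\Lambda\Psi\|\le C\delta,\qquad\|P\Lambda-\Lambda\|\le Cc.\tag{2}$$
Thus $\|xP\|\le C\|x\Lambda\|+C\delta\|x\|$ and $\|xP\Lambda\|\le\|x\Lambda\|+Cc\|x\|$. Put $K=\lfloor1/(C_1Lc)\rfloor$ for a large constant $C_1$, so that $D\le AK$. By induction,
$$\text{every product of at most $8KL$ such sums has norm at most }C.\tag{3}$$

**Rounds.** A *pause* applies $U_s$ $L$ times and ignores the outcomes. A *round* applies a block and has an *exit set*, possibly empty, of outcomes $2L$ generations below $s$. After an outcome in the exit set it follows $R$ forever. After any other outcome it pauses. Its *exit probability* is the nominal probability of the exit set. A *schedule* is a fixed sequence of rounds, after which we follow $R$ from $v$.

**Lemma 8** *For most pairs, every plan of the following form has regret at most $AK\mu$ from $b_v$. Pause. Play a fixed sequence of at most $K$ basic rounds without exits. Then, depending on their outcomes, play one of two schedules, each with at most $2K$ rounds and total exit probability at most 2.*

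*Proof:* For each pair, take a plan whose regret is at least half the supremum. We combine these plans into one replay. Select each generation in $[D/2,D-L]$ with probability $1/D$. Follow $R$ through its head $s$ to $v$, and use the plan of $(s,v)$. In all other cases follow $R$.

By (3), each of the $O(KL)$ blocks of the plan starts from a total belief of at most $C\bar b$. So the plans attached to $s$ add a load of at most $C(KL/D)\beta_x\le C\beta_x$ on each node $x$ of its window.

Beyond the window these plans only follow $R$. At and below a head $w$ that is $2L$ generations under $s$, they add at most $\xi_w\beta_x$, where $\xi_w\le C$. The bound on exit probabilities gives $\sum_w\xi_w|\beta_w|\le C|\beta_s|/D$. Summed over all $s$, this is at most $Cq$.

Let $\Xi(s)$ be the sum of $\xi_w$ over the path from the root to $s$. In every generation, $\sum_s|\beta_s|\Xi(s)\le Cq$. Hence $\Xi(s)\le C'$ for most pairs. Use the plans only for these pairs. A node $x$ then receives at most $C'\beta_x$ from windows that end at or above its last retained ancestor, and at most $CL\beta_x$ from the remaining windows.

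By (P1), the replay has regret at most $CL\lambda(R)\le CL\mu qD$. The average regret over the retained pairs is thus at most $CLD\mu$. Apply Markov's inequality. □

**Reduction to $k$ dimensions.** Let $P$ be the sum of the matrices of $U_s$. By (2) it is within $C\delta$ of the projection $\Lambda\Psi$. Its spectral projection $\Pi$ for the eigenvalues near 1 therefore has rank $k$, with
$$\|\Pi-\Lambda\Psi\|\le C\delta,\qquad\|P^L(I-\Pi)\|\le C2^{-L}.$$
Let $W$ be the row space of $\Pi$ and let $Q=P^L\Pi$.

From now on we replace the matrix $P^L$ of a pause by $Q$. Controls do not increase the total $\ell_1$ norm, so the error over $j$ rounds is at most $(1+\nu)^j-1$ with $\nu$ negligible. Since $\mu\ge1/H$, these errors and those of (F) are absorbed by the bounds below, and we do not display them.

For an outcome $\omega$, let $G_\omega$ be the restriction of $M_\omega Q$ to $W$, and let $\hat G_\omega=G_\omega/p_\omega$. Value vectors are treated as linear functionals on $W$. A round with exit probability $p$ acts on them as an affine map $T$. Its linear part $X$ is the sum of $G_\omega$ over the outcomes outside the exit set. Since $x\mapsto x\Lambda$ is a well-conditioned coordinate system on $W$, Lemma 7, (2) and (3) give
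$$\|\hat G_\omega-I\|\le C\delta,\qquad\|X-I\|\le C(1/K+p).\tag{4}$$

Write $b=b_v$ and $b^\circ=bQ$. For a schedule with value vector $a$, let $\Delta(a)\ge0$ be the regret from $b$ of pausing and then playing it. Then $\Delta(a)-\Delta(a')=b^\circ(a'-a)$.

**Norms adapted to the plan.** The estimates (4) ignore cancellations, which may be much finer than $\delta$. We therefore also measure an operator by how many rounds it takes to produce.

A *word of length $j\ge0$* is a product of $j$ factors $\sum_\omega h(\omega)G_\omega$. Each factor comes from a basic block and has complex weights $|h|\le1$. For an operator $B$ in the span of the words and a functional $y$, define
$$\|B\|_\tau=\inf\Big\{\sum_i|c_i|e^{j_i/\tau}:\ B=\sum_ic_iB_i,\ B_i\text{ a word of length }j_i\Big\},$$
$$|y|_\tau=\sup_{\|B\|_\tau\le1}|b^\circ By| .$$
The first is submultiplicative and decreases with $\tau$. The second increases with $\tau$ and satisfies $|By|_\tau\le\|B\|_\tau|y|_\tau$. We only use $\tau\le\tau_*:=K/L$, so words longer than $K$ contribute negligibly to $|y|_\tau$.

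**Lemma 9** *Call a schedule short if it has at most $K$ rounds and total exit probability at most 1. Let $a,a'$ be values of short schedules.*

*(a) If the round $T$ has exit probability at most $A/K$, then $|Ta-a|_{\tau_*}\le A\mu$.*

*(b) If $1\le\tau\le\tau_*/2$, then $|a-a'|_\tau\le\Delta(a)+\Delta(a')+A\tau\mu$.*

*Proof:* For a word $B$ of length $j\le K$,
$$|b^\circ B(a-a')|\le\sum_{\omega_1,\dots,\omega_j}|b^\circ G_{\omega_1}\cdots G_{\omega_j}(a-a')|.\tag{5}$$
The right side is the difference between the best and the worst rule for choosing between $a$ and $a'$ after these $j$ rounds. So any two schedules allowed in Lemma 8 are within $AK\mu$ of each other in $|\cdot|_{\tau_*}$.

For (a), view $T$ as a matrix of order $k+1$. By (4) and Lemma 3, $Ta-a$ is a combination of the vectors $T^ja-a$, $j\le K/A$, with absolute coefficient sum at most $A/K$.

For (b), consider pausing, playing the $j$ rounds $T_1,\dots,T_j$, and then always playing $a$. We have
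$$T_1\cdots T_ja-a=\sum_iX_1\cdots X_{i-1}(T_ia-a).$$
By (a), this plan has regret at most $\Delta(a)+Aj\mu e^{j/\tau_*}$. By optimality at $v$, switching to $a'$ on selected outcomes cannot gain more than that. The same holds with $a$ and $a'$ exchanged, and the two gains add up to the right side of (5). Now divide by $e^{j/\tau}$. □

**Lemma 10** *For a basic block and $1\le m\le\delta^2\tau_*$, the outcomes with $\|\hat G_\omega-I\|_{m/\delta^2}>C\delta$ have probability at most $C/m$. This holds even if words are formed from that block alone.*

*Proof:* Let $\tau=m/\delta^2$. Take $0\le h\le1$ with $p=\sum h(\omega)p_\omega\le1/m$. Put $G_h=\sum h(\omega)G_\omega$, $X=\sum G_\omega$, and
$$X'=e^{-\mathrm i\delta p}\big(X+(e^{\mathrm i\delta}-1)G_h\big).$$
Both $X$ and $X'$ are words of length 1. Note that $e^{\mathrm i\delta p}-1=p(e^{\mathrm i\delta}-1)+O(\delta^2p)$. By (4), both words are within $C/\tau$ of $I$ in the ordinary norm. By Lemma 3, both are within $C/\tau$ of $I$ in $\|\cdot\|_\tau$. Solving for $G_h$ gives
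$$\|G_h-pI\|_\tau\le C/(\tau\delta)=C\delta/m .$$
Apply Lemma 2(a). □

### 3.5 Proof of Lemma 6

Let $w$ range over the outcomes of $U_v$. Write $\hat G_v,\hat G_{vw},\hat G'_{vw},\hat G_w$ for the operators of blocks 1 to 4. Let $m$ range over the powers of two from a large constant $m_0\le C$ up to the largest one, $m_*$, that is at most $\delta^2\tau_*/2$. There are $O(\log H)$ such values.

Call $w$ *$m$-good* if $\hat G_{vw},\hat G'_{vw},\hat G_w$ are all within $C\delta$ of $I$ in $\|\cdot\|_{m/\delta^2}$. By Lemma 10 and Markov's inequality, most pairs satisfy
$$\|\hat G_v-I\|_{m_0/\delta^2}\le C\delta,\qquad P(w\text{ is not $m$-good}\mid v)\le\frac{C\log H}{m}\quad\text{for all }m.\tag{6}$$
Let $Z_v$ be the set of outcomes that are not $m_*$-good. Its probability is at most $A/K$. Partition the other outcomes into sets $\Omega_m$ according to the least $m$ for which they are good.

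**Step 1: moving beliefs into $W$.** By (F), $b=xM_{sv}/p_{sv}$ for some $x\in W$. Multiplying by $Q$ shows that $x=b^\circ\hat G_v^{-1}$.

Both $M_{vw}$ and $\tilde M_{vw}$ factor through the matrix of the last $L-1$ generations. So (F) also gives $x_w,x'_w\in W$ with $bM_{vw}=x_wM_{vw}$ and $b\tilde M_{vw}=x'_wM_{vw}$. Multiplying by $Q$ again,
$$x_w=b^\circ\hat G_v^{-1}\hat G_{vw}\hat G_w^{-1},\qquad x'_w=b^\circ\hat G_v^{-1}\hat G'_{vw}\hat G_w^{-1}.\tag{7}$$

Let $\alpha^\circ$ be the value vector of pausing and then following $R$ from $v$. Put
$$z_w=M_{vw}(\alpha_w-\alpha^\circ),\qquad\Delta_0=\Delta(\alpha_v)=b(\alpha_v-\alpha^\circ).$$
Let $\alpha^\circ+y$ be the value vector of $U_v$ followed by $\alpha_w$ on $Z_v$ and by $\alpha^\circ$ elsewhere. Define $y'$ in the same way from $\tilde U_v$. Then
$$\Delta_0=by+\sum_{w\notin Z_v}x_wz_w,\tag{8}$$
$$\text{regret of $\tilde U_v$ from $b$}=b(y-y')+\sum_{w\notin Z_v}(x_w-x'_w)z_w.\tag{9}$$

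**Step 2: for most pairs, $|by|$ and $|by'|$ are at most $A\mu$.** Fix $s$. Let $h$ be a $[0,1]$-valued function on the nodes $v'$ for which $(s,v')$ is still retained. Let $T_h$ be the round that applies $U_s$ and then, with probability $h(v')$, applies $U_{v'}$ with exit set $Z_{v'}$. Its exit probability is at most $A/K$.

We can write $T_h-T_0=\sum_{v'}p_{sv'}h(v')\,\xi_{v'}$, where the $\xi_{v'}$ are affine maps in a space of dimension $k(k+1)$. Apply Lemma 2(a), with a large constant $m$, to the norm whose unit ball is the symmetric convex hull of the maps $T_h-T_0$. For most $v$, it shows that $\xi_v$ is a combination of these maps with absolute coefficient sum at most $C$. Lemma 9(a) then gives $|\xi_v\alpha_v|_{\tau_*}\le A\mu$.

On $W$ we have $\xi_v\alpha_v=M_{sv}y/p_{sv}$. Hence $|by|=|b^\circ\hat G_v^{-1}\xi_v\alpha_v|\le A\mu$. The same argument with $\tilde U$ bounds $by'$. Fix a pair that meets all the conditions imposed so far.

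**Step 3: bounding the $z_w$.** Let $T_S$ be the round with block $U_v$ and exit set $S$, and put $z_S=\sum_{w\in S}z_w$. On $W$ we have
$$T_S\alpha_v-T_\emptyset\alpha_v=z_S,\qquad\sum_{w\notin Z_v}z_w=\alpha_v-T_{Z_v}\alpha_v .$$
By Lemma 9(a), the vector $f_S=T_S\alpha_v-\alpha_v$ satisfies $|f_S-z_S|_{\tau_*}\le A\mu$, and
$$\Big|\sum_{w\notin Z_v}b^\circ z_w\Big|\le A\mu.\tag{10}$$
Optimality gives $0\le\Delta(T_S\alpha_v)=\Delta_0-b^\circ f_S$. For $S$ disjoint from $Z_v$, apply this to $S$ and to its complement among the outcomes outside $Z_v$. With (10), we get
$$|b^\circ f_S|\le\Delta_0+A\mu.\tag{11}$$

Now let $S\subseteq\Omega_m$ and $\tau=m/\delta^2$. Let $X$ be the linear part of $T_S$. By (6), by $\|\hat G_w\|_\tau\le2$ on $S$, and by the proof of Lemma 10,
$$\|X-I\|_\tau\le\eta:=(C\log H)/m .$$
Put $j=\max(1,\lfloor1/(8\eta)\rfloor)$ and $V=\sum_{i<j}X^i$. Then $\|V/j-I\|_\tau\le1/4$ and $\tau/j\le A$. The schedule $T_S^j\alpha_v=\alpha_v+Vf_S$ is short, so Lemma 9(b) gives
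$$\tfrac34j|f_S|_\tau\le|Vf_S|_\tau\le2\Delta_0-b^\circ Vf_S+A\tau\mu\le2\Delta_0+j|b^\circ f_S|+\tfrac14j|f_S|_\tau+A\tau\mu .$$
With (11), this yields $|z_S|_\tau\le6\Delta_0+A\mu$ for every $S\subseteq\Omega_m$. By Lemma 2(b),
$$\sum_{w\in\Omega_m}|z_w|_{m/\delta^2}\le C\Delta_0+A\mu.\tag{12}$$

**Step 4: conclusion.** For $w\in\Omega_m$, the products of operators in (7) are within $C\delta$ of $I$ in $\|\cdot\|_{m/\delta^2}$, by the Neumann series. Summing (12) over $m$ gives
$$\sum_{w\notin Z_v}\Big(|(x_w-b^\circ)z_w|+|(x'_w-b^\circ)z_w|\Big)\le C\delta(\log H)\,\Delta_0+A\mu.\tag{13}$$
This $C$ depends only on $n$, so we can choose $C_0$ to make $C\delta\log H\le1/2$. Then (8), Step 2, (10) and (13) give $\Delta_0\le\Delta_0/2+A\mu$. Hence $\Delta_0\le A\mu$.

Finally, (9), Step 2 and (13) bound the regret of $\tilde U_v$ by $A\mu$. That regret is at least $\delta\lambda(R_v)/(2|\beta_v|)$. This proves Lemma 6, and with it Proposition 5 and Theorem 4. □

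## 4. Planning in Small Space

### 4.1 Compressing Observations

A *coarsening* of a control groups outcomes that have the same next visible state, and adds the matrices in each group.

**Theorem 11** *For $0<\varepsilon<1/2$ there is $N\le(|Y|\log H/\varepsilon)^{\mathrm{poly}(n)}$ with the following property. In any $H$-regular problem, replacing every control by the set of its coarsenings with at most $N$ outcomes lowers the value by at most $\varepsilon$.*

*Proof:* For $\theta\in[0,1]$, let the agent choose a control together with a coarsening. With probability $\theta$ it sees only the group, and otherwise it sees the outcome. This problem is $H$-regular. Call its value $V(\theta)$. By (R1), $V$ is Lipschitz with constant $H$.

Fix $\theta\in(0,1)$ at which $V$ is differentiable, and an optimal plan. Let $d_v$ be the difference between the values of the two branches at node $v$, from belief $\beta_v$. The value of this fixed plan, as a function of $\theta$, touches $V$ from below. Hence $V'(\theta)=-\sum_vd_v$. By optimality, we may bound $d_v$ by exhibiting any coarsening and any continuation plans.

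Let $p_z=|b_vM_z|$. Let $b_z$ and $\alpha_z$ be the belief and the optimal value vector after outcome $z$ is seen. Divide the outcomes into *cells* by their next visible state and by the entries of $M_z/p_z$ up to a factor 2. By (R2) there are at most $|Y|A$ cells.

For a subset $S$ of a cell, draw $z,z'\in S$ independently in proportion to $p$. Define
$$\bar\alpha=E\alpha_z,\qquad\gamma(S)=E\,b_z(\alpha_z-\alpha_{z'}),\qquad\|x\|_S=E|x(\alpha_{z'}-\bar\alpha)| .$$
The quantity $b_z(\alpha_{z'}-\bar\alpha)$ is the difference of $b_z(\alpha_z-\bar\alpha)$ and $b_z(\alpha_z-\alpha_{z'})$. Both are nonnegative with mean $\gamma(S)$, so $E\|b_z\|_S\le2\gamma(S)$.

By Auerbach's lemma, the dual norm of $\alpha_z-\bar\alpha$ has mean at most $n$. It is thus at most $2n$ on half the weight of $S$. Cover these vectors by $(1+4n/\varepsilon')^n$ dual balls of radius $\varepsilon'$ centered at some of them. Make each ball a group, and continue with the plan of its center. The loss is at most $2\varepsilon'p(S)\gamma(S)|\beta_v|$.

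Start with $S_1$ equal to the whole cell, and repeat on the remainders $S_2,\dots,S_I$, where $I=\lceil\log_2(H/\varepsilon)\rceil$. Put what is left in one group.

Now define an alternative at $v$. It picks $i\le I$ uniformly. If the outcome is seen and lies in the set $S_i$ of its cell, it reports a fresh sample from $S_i$ instead. This alternative is feasible, has $M'\le2M$, and leaves $e$ unchanged. Its regret is
$$\gamma_v=\frac{1-\theta}{I}\,|\beta_v|\sum_{\text{cells}}\sum_ip(S_i)\gamma(S_i).$$
Therefore $d_v\le2\varepsilon'I\gamma_v/(1-\theta)+\varepsilon|\beta_v|/H$, and Theorem 4 gives
$$-V'(\theta)\le\frac{2\varepsilon'I|Y|A}{1-\theta}+\varepsilon .$$
Integrate up to $1-\varepsilon/H$ and use the Lipschitz bound on the rest. With $\varepsilon'=\varepsilon/(I^2|Y|A)$, we get $V(0)-V(1)\le4\varepsilon$. Rescale $\varepsilon$. □

### 4.2 The Algorithm

**Theorem 12** *Let an $H$-regular problem have a description of $\ell'$ bits. Its value can be computed within $\varepsilon$ in space $\mathrm{poly}(\ell')\,(|Y|\log H/\varepsilon)^{\mathrm{poly}(n)}$. A deterministic $\varepsilon$-optimal plan can be executed in the same space.*

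*Proof:* Let $\mathcal U_0$ be the given controls and $d=\lceil\log_2(H\ln(1/\varepsilon))\rceil$. Take $N$ from Theorem 11 with accuracy $\varepsilon/d$. A control of $\mathcal U_{j+1}$ applies a control of $\mathcal U_j$, then a second one that depends on the outcome, and coarsens the pair of outcomes to at most $N$ groups.

Each $\mathcal U_j$ is finite and $H$-regular. Composition does not change the value, and each coarsening costs at most $\varepsilon/d$. A control of $\mathcal U_d$ terminates with probability at least $1-\varepsilon$. So the maximum of $b_0r$ over the initial controls in $\mathcal U_d$ is within $2\varepsilon$ of the value.

Represent a control by the table of its matrices and its vector $r$. At every level, round the entries down to $O(\ell'+d+\log(nN/\varepsilon))$ bits. Measure errors by total variation in the worst row. Each level at most doubles the error and adds one rounding error, so the final error is at most $\varepsilon$.

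To test whether a table occurs at level $j+1$, enumerate a first table, a second table for each outcome, and a grouping. Check that they produce the given table, and test the constituent tables recursively, reusing space. The recursion has depth $d$, which gives the stated bound. Enumerating the tables of level $d$ then finds the maximum.

To execute the best table, keep on a stack the first successful decomposition at each level, and recompute decompositions when they are needed. □

**Theorem 13** *Given an SSP problem with partial information and $0<\varepsilon<1$, one can decide whether $J^*(b_0)$ is finite and, if so, compute it within a factor $1+\varepsilon$, in space $(\ell/\varepsilon)^{\mathrm{poly}(n)}$. In the same space one can compute and execute a policy that reaches the goal with probability 1 at expected cost at most $(1+\varepsilon)J^*(b_0)$.*

*Proof:* Theorem 1 decides finiteness. We may take $\varepsilon$ small and prove the result with $O(\varepsilon)$ in its place. Use the supports in $Y$ as visible states, with their allowed controls.

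Let $\rho=\varepsilon/\bar J$, and let $J_\rho$ be the optimal cost from $b_0$ with discount factor $1-\rho$. Then
$$J_\rho\le J^*(b_0)\le(1+\varepsilon)J_\rho.\tag{14}$$
For the upper bound, follow the discounted policy, and after each step switch to the random policy with probability $\rho$. Since $g\ge1$, the switch precedes the goal with probability at most $\rho J_\rho$.

Now define a terminating problem made of *episodes*, with a parameter $\chi\in(0,1]$. At each step:

- with probability $\rho g(i,u)/\bar g$, the agent loses;
- with probability $\rho(1-g(i,u)/\bar g)$, the episode ends;
- otherwise the original transition occurs, and the episode ends if it reaches the goal.

When an episode ends, the agent wins with probability $\chi$. Otherwise it is told that a new episode starts from $b_0$.

The least probability of losing in one episode is $\phi=\rho J_\rho/\bar g$, which lies in $[\rho/\bar g,\varepsilon]$. The value satisfies $V=(1-\phi)(\chi+(1-\chi)V)$, that is,
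$$\frac V{1-V}=\chi\,\frac{1-\phi}{\phi}.\tag{15}$$

To make the problem regular, resample the hidden state uniformly with probability $\eta=\varepsilon\rho/\bar g$, initially and before and after each step. Count an observation that is impossible from the current support as a loss. Each step terminates with probability at least $\rho/\bar g$, so the value of every plan changes by $O(\varepsilon)$. The new problem is $H$-regular with $H=n/\eta$, and
$$\log H\le2^{O(n)}\mathrm{poly}(\ell)+O(\log(1/\varepsilon)).$$

Apply Theorem 12 with $\chi=1,\frac12,\frac14,\dots$ until the estimate of $V$ first drops below $1/2$. At that point $V\in[1/4,3/4]$. Then (15) gives $\phi$, and (14) gives $J^*(b_0)$, within a factor $1+O(\varepsilon)$.

For the policy, run the computed plan without resampling, and count its expiry as a loss. It wins with probability at least $V-O(\varepsilon)$. By (15), some content of its memory at the start of an episode loses that episode with probability at most $(1+O(\varepsilon))\phi$. Enumerate the memory contents and evaluate each one by recursive squaring of its Markov chain. This takes space polynomial in the memory size and in $\log H$. Use the best one in the SSP, switching to the random policy as in (14), and also upon expiry. Since $\bar J\le\bar g/\rho$, its cost is at most $(1+O(\varepsilon))J_\rho$. □

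Theorem 12 also applies to the proof systems of Condon and Lipton (1989). For logarithmic space their upper bound is doubly exponential alternating time, which equals doubly exponential space.

**Corollary 14** *Suppose a language has a bounded-error interactive proof whose verifier uses private coins and logarithmic space, and halts with probability 1 against every prover. Then the language is in EXPSPACE.*

*Proof:* Take as hidden states the polynomially many reachable configurations in which the verifier awaits a symbol. The prover's symbols are the controls and the verifier's symbols are the outcomes. The transition probabilities are rationals of polynomial length.

From each hidden state, every deterministic prover admits a halting path of at most $2^n$ steps. Otherwise the safety game on supports would give a prover that never halts from that state, and guessing the state would contradict the hypothesis. So the expected number of steps is at most doubly exponential in a polynomial of the input length. Add losses and resampling at sufficiently small doubly exponential rates, as above, and apply Theorem 12. □

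## 5. Discussion

Grid and point-based methods bound their error through the number of beliefs they store (Lovejoy, 1991; Hsu, Lee, & Rong, 2007). RTDP in belief space discretizes without a guarantee (Bonet & Geffner, 2009), and Horák, Bošanský, and Chatterjee (2018) give a convergent heuristic search. Better bounds are known under assumptions on the model. These include stable filters (Kara & Yüksel, 2022), informative sensors (Golowich, Moitra, & Rohatgi, 2022), and states that are sometimes revealed (Asadi, Chatterjee, Lurie, & Saona, 2025). Theorems 4 and 11–13 need no such assumption. In particular, the agent may learn a hidden fact through signals that are doubly exponentially weak.

Several earlier ideas are close to ours. O'Cinneide (1993) bounded the effect of relative perturbations on a finite Markov chain in terms of its number of states. The coin theorem gives a bound polylogarithmic in the length for time-varying chains of bounded width (Brody & Verbin, 2010; Steinberger, 2013). Neither applies to a plan with unbounded memory, and the majority example shows that more is needed. Here the extra ingredients are optimality and feasibility. The descent through persistent directions is in the spirit of factorization forests (Simon, 1990), and the recursion in Theorem 12 follows Savitch (1970).

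In summary, an optimal plan is only polylogarithmically sensitive to feasible changes. This lets us double the time step repeatedly while keeping few outcomes, and so solve any SSP with partial information in space polylogarithmic in its horizon.

The result bounds space and not time. The algorithm enumerates tables and is not meant for practice. It also does not settle the exact complexity: deciding finiteness is EXPTIME-hard (Chatterjee, Doyen, & Henzinger, 2010), while our upper bound is EXPSPACE. Corollary 14 assumes halting with probability 1, whereas the bound of Condon and Lipton also covers halting with high probability. A natural next step is to search the hierarchy $\mathcal U_0,\dots,\mathcal U_d$ by trials, as RTDP does, instead of by enumeration.

## References

Asadi, A., Chatterjee, K., Lurie, D., & Saona, R. (2025). Revealing POMDPs: Qualitative and quantitative analysis for parity objectives. arXiv:2511.13134.

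Bonet, B. (n.d.). New convergence results for stochastic shortest-path problems and real-time dynamic programming. Manuscript, University of California, Los Angeles.

Bonet, B., & Geffner, H. (2009). Solving POMDPs: RTDP-Bel vs. point-based algorithms. In *Proceedings of IJCAI-09*.

Brody, J., & Verbin, E. (2010). The coin problem and pseudorandomness for branching programs. In *Proceedings of FOCS-10*.

Chatterjee, K., Chmelík, M., Gupta, R., & Kanodia, A. (2016). Optimal cost almost-sure reachability in POMDPs. *Artificial Intelligence*, *234*, 26–48.

Chatterjee, K., Doyen, L., & Henzinger, T. (2010). Qualitative analysis of partially-observable Markov decision processes. In *Proceedings of MFCS-10*.

Condon, A., & Lipton, R. (1989). On the complexity of space bounded interactive proofs. In *Proceedings of FOCS-89*.

Golowich, N., Moitra, A., & Rohatgi, D. (2022). Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735.

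Hellman, M., & Cover, T. (1970). Learning with finite memory. *Annals of Mathematical Statistics*, *41*, 765–782.

Horák, K., Bošanský, B., & Chatterjee, K. (2018). Goal-HSVI: Heuristic search value iteration for Goal-POMDPs. In *Proceedings of IJCAI-18*.

Hsu, D., Lee, W. S., & Rong, N. (2007). What makes some POMDP problems easy to approximate? In *Proceedings of NIPS-07*.

Kara, A., & Yüksel, S. (2022). Near optimality of finite memory feedback policies in partially observed Markov decision processes. *Journal of Machine Learning Research*, *23*.

Lovejoy, W. (1991). Computationally feasible bounds for partially observed Markov decision processes. *Operations Research*, *39*, 162–175.

O'Cinneide, C. (1993). Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik*, *65*, 109–120.

Savitch, W. (1970). Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences*, *4*, 177–192.

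Simon, I. (1990). Factorization forests of finite height. *Theoretical Computer Science*, *72*, 65–94.

Steinberger, J. (2013). The distinguishability of product distributions by read-once branching programs. In *Proceedings of CCC-13*.
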